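# HÖLDER TILT STABILITY AND STABLE HÖLDER MINIMIZERS: A PROOF BY TELESCOPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng showed that, for $p>0$, the tilt-stable $p$-order minimizers of a proper lower semicontinuous function on a Banach space are exactly its stable $\frac{1+p}{p}$-order sharp minimizers, and they gave a modulus in each direction. We reprove this theorem with the same moduli. For the harder direction, we compare the minimizers at two tilts on a segment and add the resulting inequalities. No conjugate function, subdifferential, differentiability theorem, or variational principle is used, and the proof applies to any proper function on a real normed space.

**Key words.** tilt stability, uniform Hölder growth, sharp minimizer, telescoping sum

**AMS subject classifications.** 90C31, 49K40

## 1. Introduction.

Given a function $f:X\to\mathbb R\cup\{+\infty\}$ on a real normed space $X$ and an element $u^*$ of the dual space $X^*$, the tilt of $f$ by $u^*$ is the function
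$$f_{u^*}(x):=f(x)-\langle u^*,x\rangle .$$
We write $B_X(\bar x,r)$ and $B_X[\bar x,r]$ for the open and closed balls of radius $r$ about $\bar x$. A local minimizer of $f$ can be stable under small tilts in two senses. The first asks that the tilted functions grow at a uniform rate away from their minimizers. The second asks that these minimizers depend on the tilt in a Hölder continuous way. We use the definitions of Zheng and Ng [11].

**Definition 1.1.** *Let $q>1$ and $\tau>0$. A point $\bar x\in\operatorname{dom}(f)$ is a stable $q$-order sharp minimizer of $f$ with modulus $\tau$ if, for some $r,\delta>0$, there is a mapping $M:B_{X^*}(0,\delta)\to B_X(\bar x,r)$ satisfying $M(0)=\bar x$ and*
$$f_{u^*}(M(u^*))+\tau\|x-M(u^*)\|^q\le f_{u^*}(x)\quad\forall (x,u^*)\in B_X(\bar x,r)\times B_{X^*}(0,\delta). \tag{1.1}$$

**Definition 1.2.** *Let $p,\kappa>0$. A point $\bar x\in\operatorname{dom}(f)$ is a tilt-stable $p$-order minimizer of $f$ with modulus $\kappa$ if, for some $r,\delta>0$, there is a mapping $M:B_{X^*}(0,\delta)\to B_X[\bar x,r]$ satisfying $M(0)=\bar x$,*
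$$f_{u^*}(M(u^*))\le f_{u^*}(x)\quad\forall (x,u^*)\in B_X[\bar x,r]\times B_{X^*}(0,\delta), \tag{1.2}$$
*and*
$$\|M(u^*)-M(v^*)\|\le\kappa\|u^*-v^*\|^p\quad\forall u^*,v^*\in B_{X^*}(0,\delta). \tag{1.3}$$

Tilt stability with $p=1$ is due to Poliquin and Rockafellar [9], and (1.1) with $q=2$ is the uniform quadratic growth condition of Bonnans and Shapiro [2]. Drusvyatskiy and Lewis [4] proved these two special cases equivalent for lower semicontinuous functions on $\mathbb R^n$, by convexifying $f$ and applying results of [1, 9]. For infinite dimensional developments, see [5, 7]. The main theorem of [11] covers all exponents.

**THEOREM I** ([11, Theorem 5.3]). *Suppose that $X$ is a Banach space, $f$ is proper and lower semicontinuous, and $p>0$.*

(i) *Every tilt-stable $p$-order minimizer of $f$ with modulus $\kappa$ is a stable $\frac{1+p}{p}$-order sharp minimizer with modulus $\frac{p}{(1+p)\kappa^{1/p}}$.*

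(ii) *Every stable $\frac{1+p}{p}$-order sharp minimizer of $f$ with modulus $\tau$ is a tilt-stable $p$-order minimizer with modulus $(2\tau)^{-p}$.*

The difficulty lies in (i). The proof in [11] passes to the conjugate $h$ of the restriction of $f$ to a ball and then takes three steps. First, a theorem on continuous selections of convex subdifferentials (see [8]) shows that $h$ is Fréchet differentiable near $0$ with derivative $M$ [11, Proposition 5.1]. Next, a lower estimate for conjugates of $C^{1,p}$ functions [11, Proposition 3.1] is proved and applied to $h$. Finally, the biconjugate inequality carries this estimate back to $f$. Zheng and Zhu [12] extend the same method to more general moduli of continuity.

The closest elementary argument that we know is due to Domínguez Corella and Lê [3, Lemma 2.4 and Theorem 4.1]. Working in a normed space and without semicontinuity, they obtain growth at a fixed minimizer by testing a single tilt in a norming direction. Applied to each $f_{u^*}$, their argument gives the qualitative content of (i), but with the smaller modulus $\frac12(2\kappa)^{-1/p}$. For $p=1$ this is $\frac1{4\kappa}$ instead of $\frac1{2\kappa}$, so the exact correspondence $\tau=\frac1{2\kappa}$ in Theorem I is lost.

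Our aim is to prove all of Theorem I, including its moduli, by equally elementary means. We fix a point and follow its optimality gap as the tilt moves along a segment. A one-line comparison, (3.3) below, bounds the decrease of the gap between any two tilts on the segment. Adding these bounds gives (i), and this replaces all three steps above.

The ingredients have precedents. Norming directions are used in [3] and in [11, Proposition 3.1], and the length of our segment is the step length in the latter. The single-tilt test of [3] corresponds to the case $s=0$ of (3.3). Adding optimality inequalities along a chain is the device behind Rockafellar's theorem on cyclically monotone mappings [10], and the limit of our sums is a one-sided form of the integral envelope formula (cf. [6]). The contribution here is to combine them into a direct proof of (i). For (ii), we keep the short argument of [4, Proposition 2.2] and [11]. The further results of [11] on metric regularity of subdifferentials are neither used nor reproved.

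Section 2 records the elementary facts that we need, and section 3 proves the growth estimate. Section 4 deduces the theorem and ends with two examples concerning the modulus in (i).

## 2. Preliminaries.

From now on, $X$ is any real normed space and $f:X\to\mathbb R\cup\{+\infty\}$ is any proper function. Taking $x=\bar x$ in (1.1) or (1.2) shows that, in both definitions, $M$ takes its values in $\operatorname{dom}(f)$. By the definition of a tilt,
$$f_{u^*}(x)-f_{u^*}(y)=f_{v^*}(x)-f_{v^*}(y)+\langle v^*-u^*,x-y\rangle \tag{2.1}$$
for all $x,y\in\operatorname{dom}(f)$ and $u^*,v^*\in X^*$.

We quote only one result, a standard consequence of the Hahn–Banach theorem: for each nonzero $z\in X$ there is $e^*\in X^*$ with $\|e^*\|=1$ and $\langle e^*,z\rangle=\|z\|$.

## 3. Minimizers along a segment of tilts.

The following estimate is Theorem I(i), apart from the choice of neighborhoods.

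**PROPOSITION 3.1.** *Let $\bar x,p,\kappa,r,\delta$, and $M$ be as in Definition 1.2. For $x\in B_X[\bar x,r]$ and $u^*\in B_{X^*}(0,\delta)$, put $d:=\|x-M(u^*)\|$ and $T:=(d/\kappa)^{1/p}$. If*
$$\|u^*\|+T<\delta, \tag{3.1}$$
*then*
$$f_{u^*}(x)-f_{u^*}(M(u^*))\ge\frac{p}{(1+p)\kappa^{1/p}}\,d^{\frac{1+p}{p}}. \tag{3.2}$$

*Proof.* We may assume that $f(x)<+\infty$ and $d>0$. Choose $e^*\in X^*$ with $\|e^*\|=1$ and $\langle e^*,x-M(u^*)\rangle=d$. For $t\in[0,T]$, the tilt $u_t^*:=u^*+te^*$ lies in $B_{X^*}(0,\delta)$ by (3.1), so we can set
$$x_t:=M(u_t^*)\quad\text{and}\quad\varphi(t):=f_{u_t^*}(x)-f_{u_t^*}(x_t).$$
By (1.2), $\varphi(t)\ge0$. By (1.3), $\langle e^*,x-x_t\rangle=d-\langle e^*,x_t-x_0\rangle\ge d-\kappa t^p$.

Let $0\le s<t\le T$. Since $f_{u_s^*}(x_s)\le f_{u_s^*}(x_t)$ by (1.2), identity (2.1) gives
$$\varphi(s)\ge f_{u_s^*}(x)-f_{u_s^*}(x_t)=\varphi(t)+(t-s)\langle e^*,x-x_t\rangle\ge\varphi(t)+(t-s)(d-\kappa t^p). \tag{3.3}$$
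Add these inequalities over consecutive points of the partition $t_i:=iT/n$, $0\le i\le n$. Since $\varphi(T)\ge0$ and $\kappa T^p=d$, we obtain
$$\varphi(0)\ge\frac Tn\sum_{i=1}^n(d-\kappa t_i^p)\ \xrightarrow[n\to\infty]{}\ \int_0^T(d-\kappa t^p)\,dt=\frac{p}{1+p}\,Td .$$
This is (3.2). ∎

*Remark.* The form of the function $\kappa t^p$ matters only for the choice of $T$ and the value of the integral. Suppose that the right-hand side of (1.3) is replaced by $\omega(\|u^*-v^*\|)$, where $\omega$ is continuous and strictly increasing and $\omega(0)=0$. If $d=\omega(T)$ and (3.1) holds, then the same proof gives
$$f_{u^*}(x)-f_{u^*}(M(u^*))\ge\int_0^T(d-\omega(t))\,dt=\int_0^d\omega^{-1}(s)\,ds .$$
This is the lower bound that the conjugate method yields through [12, Lemma 4.1 and Proposition 4.3].

## 4. Hölder tilt stability and stable Hölder growth.

We now prove Theorem I, without assuming completeness or lower semicontinuity.

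**THEOREM 4.1.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be a proper function on a real normed space, let $\bar x\in\operatorname{dom}(f)$, and let $p,\kappa,\tau>0$. Put $q:=\frac{1+p}{p}$.*

(i) *If $\bar x$ is a tilt-stable $p$-order minimizer with modulus $\kappa$, then it is a stable $q$-order sharp minimizer with modulus $\frac{p}{(1+p)\kappa^{1/p}}$.*

(ii) *If $\bar x$ is a stable $q$-order sharp minimizer with modulus $\tau$, then it is a tilt-stable $p$-order minimizer with modulus $(2\tau)^{-p}$.*

*In particular, the tilt-stable $p$-order minimizers of $f$ and its stable $q$-order sharp minimizers are the same points.*

*Proof.* (i) Take $r,\delta$, and $M$ from Definition 1.2. Choose $\delta'>0$ so small that
$$(1+2^{1/p})\delta'\le\delta\quad\text{and}\quad r':=\kappa(\delta')^p\le r .$$
Let $u^*\in B_{X^*}(0,\delta')$ and $x\in B_X(\bar x,r')$. By (1.3) with $v^*=0$, the point $M(u^*)$ also lies in $B_X(\bar x,r')$. In the notation of Proposition 3.1, we therefore have $d<2r'$ and $T<2^{1/p}\delta'$, so (3.1) holds. Inequality (3.2) now gives (1.1) with the radii $r',\delta'$ and the stated modulus.

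(ii) Take $r,\delta$, and $M$ from Definition 1.1. Let $u^*,v^*\in B_{X^*}(0,\delta)$, and put $y:=M(u^*)$ and $z:=M(v^*)$. Adding (1.1) for the pairs $(z,u^*)$ and $(y,v^*)$ and using (2.1), we get
$$2\tau\|z-y\|^q\le\langle v^*-u^*,z-y\rangle\le\|v^*-u^*\|\,\|z-y\| .$$
Since $q-1=1/p$, this yields (1.3) with $(2\tau)^{-p}$ in place of $\kappa$. In particular, $M$ maps $B_{X^*}(0,\delta')$ into $B_X[\bar x,r/2]$, where $\delta':=\min\{\delta,\,2\tau(r/2)^{1/p}\}$. This closed ball is contained in $B_X(\bar x,r)$, so (1.1) gives (1.2) with the radii $r/2,\delta'$. ∎

The next two examples are not needed for the theorem. The first shows that the modulus in (i) cannot be increased when $0<p\le1$. (When $p>1$, condition (1.3) forces $M$ to be constant, so it holds for every $\kappa>0$.)

*Example 4.2.* Let $X=\mathbb R$, $0<p\le1$, and $\kappa>0$. Set $f(x):=+\infty$ for $x<0$ and
$$f(x):=\int_0^x(s/\kappa)^{1/p}\,ds=\frac{p}{(1+p)\kappa^{1/p}}\,x^{\frac{1+p}{p}}\quad\text{for }x\ge0 .$$
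For each $t\in\mathbb R$, the function $f_t$ attains its minimum at $M(t):=\kappa\max\{t,0\}^p$. Since $|a^p-b^p|\le|a-b|^p$ for $a,b\ge0$, the origin is a tilt-stable $p$-order minimizer with modulus $\kappa$. Taking $u^*=0$ in (1.1) shows that no modulus larger than the one in Theorem 4.1(i) is possible.

The second example explains why the proof of Proposition 3.1 passes to a limit. Minimality at one tilt, or at any finite set of tilts fixed in advance, does not imply (3.2).

*Example 4.3.* Keep $f$ and $M$ from Example 4.2, and let $F\subset\mathbb R$ be a finite set containing $0$. For $s\ge0$, put
$$\sigma(s):=\max\{t\in F:\ M(t)\le s\}.$$
Define $g(x):=\int_0^x\sigma(s)\,ds$ for $x\ge0$ and $g(x):=+\infty$ for $x<0$. If $t\in F$, then $\sigma(s)<t$ for $0\le s<M(t)$ and $\sigma(s)\ge t$ for $s\ge M(t)$. Hence $M(t)$ minimizes $g_t$ for every $t\in F$. However, $0\le\sigma(s)\le(s/\kappa)^{1/p}$, and the second inequality is strict outside the finite set $M(F)$. Thus $g(x)-g(0)<f(x)$ for all $x>0$, so (3.2) fails for $g$ at $u^*=0$ and every $x>0$.
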